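# ADVERSARIAL RADEMACHER COMPLEXITY OF DEEP NEURAL NETWORKS ON GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial Rademacher complexity is a standard tool for studying robust overfitting. The known bounds for deep networks hold for every sample of a given norm, although generalization depends only on a random sample. We ask what the complexity is when the sample is Gaussian. We consider Frobenius-bounded ReLU networks of any width in dimension $q$, under an $\ell_2$ attack proportional to the norm of the data. For every fixed depth and every sample size $m$, we determine the largest complexity over Gaussian distributions, up to a factor $m^{o(1)}$. From depth three on, it falls as $\sqrt{q/m}$ until $m=q$, stays flat until $m=q^{4/3}$, then decays as $m^{-3/10}$, and meets the known order $q/\sqrt m$ only at $m=q^3$. Two-layer networks have no plateau. Replacing the $\ell_2$ ball by its inscribed cube, which is a weaker attack, extends the plateau to $m=q^2$.

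## 1 INTRODUCTION

Adversarially trained networks fit perturbed training data far better than perturbed test data (Madry et al. (2018)). Khim & Loh (2018) and Yin et al. (2019) bound this gap by the Rademacher complexity of the worst-case margin, called the adversarial Rademacher complexity.

Xiao et al. (2026) gave the first bound on this quantity for deep networks. Suppose the data have norm at most $B$, the $\ell_2$ attack has radius $\epsilon$, and layer $l$ has width $h_l$ and Frobenius norm at most one. At fixed depth their bound is

$$\mathcal O\Big((B+\epsilon)\sqrt{\textstyle\sum_l h_lh_{l-1}/m}\Big).$$

The standard complexity is $\mathcal O(B/\sqrt m)$. They attribute part of robust overfitting to the difference between these two algorithm-independent factors.

Their upper bound holds for all samples, and their lower bound uses $m$ copies of one point. The generalization theorem, however, evaluates the complexity on independent draws. This suggests a question: *how much does an attack add to the complexity of a typical noisy sample?*

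We answer it for Gaussian data in $\mathbb R^q$ with variance at most one in every direction. For $B$ and $\epsilon$ of order $\sqrt q$, the bound above is at least of order $q/\sqrt m$. It therefore needs $q^2$ samples to fall below the noise level. We show that at every depth $d\ge3$, with no restriction on the width, the correct order is

$$\sqrt{\frac qm}+\min\Big\{1,\ \frac{q^{2/5}}{m^{3/10}},\ \frac q{\sqrt m}\Big\}.$$

Our contributions are the following.

1. We prove this formula, and its counterpart for two layers, with matching upper and lower bounds.
2. For isotropic noise and every radius $1\le\epsilon\le\sqrt q$, we find the sample size at which the complexity falls below the noise level. It is $q$ at depth two and $q+\epsilon^{8/3}$ at greater depths.
3. We show that the shape of the attack matters. An $\ell_\infty$ ball can give polynomially larger complexity than the $\ell_2$ ball containing it.

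## 2 PRELIMINARIES

### 2.1 ADVERSARIAL RADEMACHER COMPLEXITY

**Hypothesis Class.** Let $\rho$ be the ReLU and $\|\cdot\|$ the Euclidean norm. For a fixed depth $d\ge2$, let

$$\mathcal F_d=\{x\mapsto W_d\,\rho(\cdots\rho(W_1x)\cdots):\ \|W_l\|_F\le1,\ l=1,\dots,d\}.$$

The input lies in $\mathbb R^q$, the output is scalar, and the hidden widths are arbitrary.

**Adversarial Function Class.** Put $\tilde f(x,y)=\min_{\|\delta\|\le\epsilon}yf(x+\delta)$ for $y\in\{\pm1\}$. For a sample $S$ and independent uniform signs $\sigma_i$, let

$$\mathcal R_S(\tilde{\mathcal F}_d)=\mathbb E_\sigma\sup_{f\in\mathcal F_d}\frac1m\sum_{i=1}^m\sigma_i\tilde f(x_i,y_i).$$

### 2.2 GAUSSIAN DATA

**Data Model.** The sample consists of $m$ independent copies of $(x,y)$, where

$$x=y\theta+\Sigma^{1/2}g,\qquad g\sim N(0,I_q),$$

and the label $y$ has any law and is independent of $g$. Throughout,

$$\Sigma\preceq I,\qquad\|\theta\|\le\sqrt q,\qquad1\le\epsilon\le\sqrt q .$$

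Other noise levels and weight norms follow by homogeneity. We study $\mathfrak R_d=\mathbb E_S\,\mathcal R_S(\tilde{\mathcal F}_d)$. By symmetrization, the expected uniform deviation of the empirical mean of $\tilde f$ lies between $\frac12\mathfrak R_d-\frac32\sqrt{q/m}$ and $2\mathfrak R_d$.

Each $\tilde f$ is 1-Lipschitz in $x$, so its standard deviation within a class is at most 1. We call 1 the *noise level*.

**Notation.** We write $a\lesssim b$ if $a\le C_{d,\eta}m^\eta b$ for every $\eta>0$, and $a\approx b$ if also $b\lesssim a$. The letter $C$ denotes constants depending at most on $d$.

### 2.3 COVERING NUMBERS AND CONCENTRATION

The *entropy at scale $u$* of a class on a set is the logarithm of its $u$-covering number in the supremum norm. Doubling the scale allows the cover to be chosen inside the class.

**Proposition 1** (Dudley's integral; see Srebro et al. (2010)). *Suppose a class has entropy $H(u)$ on $S$, and its members have root mean square at most $D$ on $S$. For $\alpha>0$, its Rademacher complexity is at most $4\alpha+\frac{12}{\sqrt m}\int_\alpha^{\max\{\alpha,D\}}\sqrt{H(u)}\,du$.*

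**Proposition 2** (Rudelson & Vershynin (2006), Theorem 4.4). *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $u\in(0,1)$, and let a $[-1,1]$-valued class on $n$ points have fat-shattering dimension at most $v$ at scale $c_\eta u$, where $v\ge1$. Then its entropy at scale $u$ is at most $C_\eta v\log^{1+\eta}(en/u)$.*

**Proposition 3** (Gaussian concentration). *If $\phi$ is $L$-Lipschitz, then $\mathbb P(\phi(g)\ge\mathbb E\phi(g)+r)\le e^{-r^2/2L^2}$.*

Apply both tails to the distance from a set of probability at least $e^{-t^2}$. It follows that $g$ is at distance less than $3t$ from that set with probability at least $1-e^{-t^2}$.

## 3 RELATED WORK

**Adversarial Rademacher Complexity.** Linear classes are treated by Khim & Loh (2018) and Yin et al. (2019), and two-layer networks by Awasthi et al. (2020). For deep networks, Xiao et al. (2026) cover the weights. Mustafa et al. (2022) cover the perturbation set, at the cost of a factor $\sqrt q$. Xiao et al. (2024) have only logarithmic explicit dependence on dimension, but they use entrywise $\ell_1$ norms, which reach at least $\sqrt q$ on $\mathcal F_d$. In our setting, none of these three deep-network bounds is below order $q/\sqrt m$.

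**Gaussian Models and Isoperimetry.** Schmidt et al. (2018) use a Gaussian mixture to separate robust from standard sample complexity. Fawzi et al. (2018) and Mahloujifar et al. (2019) derive adversarial examples from concentration of measure. Bubeck & Sellke (2021) combine concentration with a union bound over parameters to control Lipschitz classes, and Shmalo (2026) treats two-layer networks with arbitrary weights. Our argument also sets concentration against entropy, but the number of parameters is unbounded.

**Techniques.** Low-rank truncation of weight matrices appears in Golowich et al. (2018). Lemma 1 follows the route of Srebro et al. (2010) and Foster & Rakhlin (2019). Lemma 2 combines Maurey's sampling argument with the median of means. Lemma 4 is an elementary proof of proximity (Ben-Sasson et al. (2006)), based on decoding polynomials along lines (Beaver & Feigenbaum (1990)). Encoding constraint problems in an attack is familiar from hardness results for verification (Katz et al. (2017); Weng et al. (2018)).

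## 4 OUR SOLUTION FOR GAUSSIAN DATA

**Theorem 1** (Upper Bound). *For every distribution in Section 2.2,*

$$\mathfrak R_2\lesssim\sqrt{\frac qm}+\min\Big\{\Big(\frac qm\Big)^{1/4},\ \frac q{\sqrt m}\Big\},$$

*and for $d\ge3$,*

$$\mathfrak R_d\lesssim\sqrt{\frac qm}+\min\Big\{1,\ \Big(\frac qm\Big)^{1/4}+\Big(\frac{\epsilon^{8/3}}m\Big)^{3/10},\ \frac q{\sqrt m}\Big\}.$$

We outline the argument at accuracy $u$, omitting logarithms. All proofs are in Appendix A.

**Step 1: Diameter.** After centering, the class has empirical radius $\mathcal O(1+\sqrt{q/m})$.

**Step 2: Restricting the attack.** Suppose an optimal attack has norm above $\epsilon/(u\sqrt j)$ beyond the top $j$ singular directions of $W_1$, for some $j\le\epsilon/u^2$. Shrinking that component changes the margin little, and it frees enough budget to cancel the noise. Concentration then shows that such attacks only clip $\tilde f$ at a constant.

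**Step 3: Freezing the noise.** All but $1/u^2$ directions of the noise can be replaced by a fixed vector, which acts as a bias.

**Step 4: Covers in probability.** Beyond direction $j$, a restricted attack moves the first hidden layer by at most $\epsilon/(uj)$. Outside $j$ further directions, $W_2$ contracts this by $1/\sqrt j$. So the later layers see an attack of dimension $s=(\epsilon/u^2)^{2/3}$. Covering them costs $s\epsilon^2/u^2=\epsilon^{8/3}u^{-10/3}$.

**Step 5: Covers on the sample.** These approximations fail on a small set that depends on the network. Chaining over the failure probability shows that no network places many sample points in its exceptional set.

**Step 6: Integration.** Proposition 1 completes the proof.

For the lower bound, let $\Sigma_\varsigma$ have $\lceil q/2\rceil$ eigenvalues equal to 1 and the others equal to $\varsigma^2$, where $0\le\varsigma\le1$.

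**Theorem 2** (Lower Bound). *Let $\Sigma=\Sigma_\varsigma$. Then $\mathfrak R_d\gtrsim\sqrt{q/m}$. For $d\ge3$,*

$$\mathfrak R_d\gtrsim\min\Big\{1,\ \Big(\frac{\epsilon^{8/3}}m\Big)^{3/10},\ \varsigma^{-1/4}\Big(\frac{\epsilon^{8/3}}m\Big)^{3/8},\ \frac{\epsilon^2}{\sqrt m}\Big\},$$

*where the third term is omitted if $\varsigma=0$. For $\varsigma=0$ we also have $\mathfrak R_2\gtrsim\min\{(\epsilon^2/m)^{1/4},\ \epsilon^2/\sqrt m\}$.*

The network in the proof rewards the attacker for travelling far along one of many rays. The noise in the sample point decides which ray is best, so the ray identifies the point. The attacker earns a bonus by proving that a table stored in the weights marks this ray.

**Corollary 1** (Exact Rate). *Fix $c\in(0,1]$ and let $\epsilon=c\sqrt q$. With constants also depending on $c$, for all $m$,*

$$\sup_{\Sigma\preceq I}\mathfrak R_d\approx\sqrt{\frac qm}+\begin{cases}\min\{(q/m)^{1/4},\ q/\sqrt m\},&d=2,\\[2pt] \min\{1,\ q^{2/5}m^{-3/10},\ q/\sqrt m\},&d\ge3.\end{cases}$$

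Proof: Take $\varsigma=0$ in Theorem 2. In Theorem 1, $(q/m)^{1/4}\le q^{2/5}m^{-3/10}$ when $m\le q^3$, and $q/\sqrt m$ is the smallest term when $m\ge q^3$. □

**Corollary 2** (Length of the Plateau). *Let $\Sigma=I$. Put $m^*=q$ for $d=2$ and $m^*=q+\epsilon^{8/3}$ for $d\ge3$. Then $\mathfrak R_d\gtrsim1$ for $m\le m^*$, and $\mathfrak R_d\lesssim(m^*/m)^{1/4}$ for $m\ge m^*$.*

This follows from Theorems 1 and 2 with $\varsigma=1$. In particular, an attack of radius up to $q^{3/8}$ does not delay the drop below the noise level.

## 5 BOUNDS FOR $\ell_\infty$ ATTACKS

### 5.1 THE INSCRIBED CUBE

Step 2 moves budget from one direction to another. A cube does not allow this, and the answer changes.

**Theorem 3** (Cube Bound). *Let $\theta=0$ and $\Sigma=I$, and replace the attack set by $\{\|\delta\|_\infty\le\epsilon/\sqrt q\}$. For every $d\ge2$,*

$$\sqrt{\frac qm}+\min\Big\{1,\frac{\epsilon^2}{\sqrt m}\Big\}\lesssim\mathfrak R_d\lesssim\sqrt{\frac qm}+\min\Big\{1,\frac q{\sqrt m}\Big\}.$$

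### 5.2 COMPARISON OF THE BOUNDS

Table 1: Orders for $\epsilon$ proportional to $\sqrt q$ and $m\ge q$. The last column also holds for $\Sigma=I$.

| Attack | Depth | Largest complexity on Gaussian data | Falls below 1 at |
|---|---|---|---|
| None | any | $\sqrt{q/m}$ | $q$ |
| $\ell_2$ ball | $2$ | $\min\{(q/m)^{1/4},q/\sqrt m\}$ | $q$ |
| $\ell_2$ ball | $\ge3$ | $\min\{1,q^{2/5}m^{-3/10},q/\sqrt m\}$ | $q^{4/3}$ |
| Inscribed cube | $\ge2$ | $\min\{1,q/\sqrt m\}$ | $q^2$ |

**The Effect of Dimension.** The extra factor $\sqrt q$ in earlier bounds is necessary for $\ell_2$ attacks even on Gaussian data, but only from $m=q^3$ on.

**The Effect of Shape.** The ball and the cube have the same Euclidean radius. At $m=q^2$ and depth two, the cube has complexity larger by a factor $q^{1/4-o(1)}$. No bound that sees the attack only through its Euclidean radius can be sharp for both.

## 6 CONCLUSION

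We determined the adversarial Rademacher complexity of Frobenius-bounded networks over Gaussian distributions when the attack is proportional to the data. Noise removes much of the cost of an $\ell_2$ attack at moderate sample sizes. What remains depends on whether the network has a second hidden layer. These results concern uniform convergence, and a particular training algorithm may do better.

# A PROOF OF THE THEOREMS

## A.1 PROOF OF THEOREM 1

We need three covering lemmas. On $\mathbb R^k$, let $\mathcal V_1$ be the linear functions of norm at most one. Let $\mathcal V_{l+1}$ be the absolutely convex hull of

$$\mathcal V_l\cup\{\rho(v+b)-\rho(b):\ v\in\mathcal V_l,\ b\in\mathbb R\}.$$

All these functions are 1-Lipschitz and vanish at 0.

Call a vector of functions $\phi$ *$(c,l)$-bounded* if $\phi_j-\phi_j(0)\in c_j\mathcal V_l$ with $\sum_jc_j^2\le c^2$. By Cauchy–Schwarz, $W\rho(\phi)$ is then $(c\|W\|_F,l+1)$-bounded. In particular, $f(\theta+\cdot)-f(\theta)\in\mathcal V_d$ for $f\in\mathcal F_d$.

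**Lemma 1.** *Let $u\le R$ and $\eta>0$. On the ball of radius $R$ in $\mathbb R^k$, the entropy of $\mathcal V_d$ at scale $u$ is at most $C_{d,\eta}(kR/u)^\eta\,kR^2/u^2$.*

Proof: On this ball we may restrict $b$ to $[-R,R]$. Fix $n$ points and let $r_l=\mathbb E\sup_{v\in\mathcal V_l}|\frac1n\sum_i\sigma_iv(\zeta_i)|$. Then $r_1\le R/\sqrt n$, and contraction gives $r_{l+1}\le3r_l+3R/\sqrt n$. Hence the fat-shattering dimension at scale $u$ is at most $CR^2/u^2$. Apply Proposition 2 on a $u/4$-net of the ball, which has at most $(12R/u)^k$ points, and extend by the Lipschitz property. □

**Lemma 2.** *Let $u\le R$, and let $\Omega$ be a set of pairs of points in the ball of radius $R$ in $\mathbb R^k$. Consider the $\mathbb R^k$-valued maps*

$$(\zeta,\zeta')\mapsto M[\rho(W\zeta+b)-\rho(W\zeta'+b)],$$

*where $\|M\|_F,\|W\|_F\le1$, $b$ is arbitrary, and $\|W(\zeta-\zeta')\|\le r$ on $\Omega$. Their entropy on $\Omega$ at scale $u$ is at most $Ck^2(1+r^2/u^2)\log^2(2kR/u)$.*

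Proof: Let $M_j$ be the columns of $M$ and $W_j$ the rows of $W$. With probability $p_j=(\|M_j\|^2+\|W_j\|^2)/2$, let $X$ be the contribution of neuron $j$ divided by $p_j$. With the remaining probability let $X=0$. Then $X$ is unbiased, and $\mathbb E\|X\|^2\le2r^2$ at each pair in $\Omega$. Moreover,

$$X=a[\rho(w^\top\zeta+b')-\rho(w^\top\zeta'+b')]$$

for some $\|a\|,\|w\|\le1$ and $|b'|\le R$.

Average $n=1+\lfloor8r^2/u^2\rfloor$ independent copies. By Chebyshev's inequality, coordinate $i$ has error at most $2\sqrt{\operatorname{Var}(X_i)/n}$ with probability at least $3/4$. The squares of these bounds sum to at most $u^2$. The coordinatewise median of $N$ such averages therefore has error at most $u$, except with probability $ke^{-N/8}$.

With $N=\mathcal O(k\log(2kR/u))$, some realization succeeds on a whole $u/\sqrt k$-net of $\Omega$. Each of its coordinates is 1-Lipschitz in $\zeta$ and in $\zeta'$, so its error is $\mathcal O(u)$ on $\Omega$. It has $nN(2k+1)$ parameters. Rounding each to $\mathcal O(\log(2kR/u))$ bits adds error $\mathcal O(u)$. Rescaling $u$ proves the claim. □

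Let $\delta_{\le j}$ keep the first $j$ coordinates of $\delta$, and let $\delta_{>j}=\delta-\delta_{\le j}$. For an integer $J\ge1$ and $u\le1$, define

$$E=\{\delta\in\mathbb R^q:\ \|\delta\|\le\epsilon,\ \ \|\delta_{>j}\|\le Ju/\sqrt j\ \text{ for }1\le j\le J\}.$$

Call $W$ *ordered* if $\|W\|_F\le1$ and its columns are orthogonal with non-increasing norms. Then $\|W\delta_{>j}\|$ is non-increasing in $j$ and at most $\|\delta_{>j}\|/\sqrt j$. Hence

$$\|W\delta_{>j}\|\le u\max\{1,J/j\}\qquad(\delta\in E,\ j\ge1).\tag{1}$$

Let $\mathcal G$ be the class of functions $G(z,\delta)=N(z,\delta)-N(0,0)$ on $\mathbb R^k\times\mathbb R^q$, where

$$N(z,\delta)=W_d\,\rho(\cdots W_2\,\rho(Az+W\delta+b)\cdots).$$

Here $W$ is ordered, $b$ is arbitrary, and all matrices have Frobenius norm at most one.

**Lemma 3.** *Let $1\le k\le q$ and $R\ge\epsilon$, with $q,J,R,1/u$ polynomially bounded in $m$. Put $s=k$ if $d=2$, and $s=\min\{q,k+\lceil J^{2/3}\rceil\}$ if $d\ge3$. On $\{\|z\|\le R\}\times E$, the entropy of $\mathcal G$ at scale $Cu$ is $\lesssim sR^2/u^2+J^2$.*

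Proof: Write $h(z,\delta)=\rho(Az+W\delta+b)$. Let the rows of $V$ be the top $s$ right singular vectors of $W_2$, padded with zero rows if necessary. Define

$$e(z,\delta)=V[h(z,\delta)-h(z,\delta_{\le s})]\in\mathbb R^s,\qquad\text{so that }\|e\|\le\epsilon .$$

We have

$$\|W_2h(z,\delta)-W_2h(z,\delta_{\le s})-W_2V^\top e\|\le u.\tag{2}$$

Indeed, the left side vanishes if $d=2$, where $W_2$ has one row, or if $s=q$. Otherwise $\|W_2(I-V^\top V)\|_{op}\le s^{-1/2}$, and (1) bounds it by $u\max\{1,J/s\}/\sqrt s\le u$.

Treat $e$ as a free input. Let $\Gamma(z,\delta_{\le s},e)$ be the output, minus its value at the origin, when the second preactivation is set to $W_2h(z,\delta_{\le s})+W_2V^\top e$. This preactivation is $(\sqrt2+1,2)$-bounded, so $\Gamma\in3\mathcal V_d$ on $\mathbb R^{k+2s}$. By Lemma 1, the functions $\Gamma$ have entropy $\lesssim sR^2/u^2$ at scale $u$ on the ball of radius $3R$.

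Let $D=\operatorname{diag}(i^{-1/2})_{i\le s}$. The $i$th singular value of $W_2$ is at most $i^{-1/2}$, so replacing $e$ by $e'$ changes $\Gamma$ by at most $\|D(e-e')\|$. By (1), up to error $u$, the map $De$ is the sum of the increments

$$DV[h(z,\delta_{\le2j})-h(z,\delta_{\le j})],\qquad j=s,2s,4s,\dots,\quad j<J.$$

Since $\|DV\|_F^2\le1+\log s$, Lemma 2 applies to each increment after rescaling, with dimension $3j$ and $r=Ju/j$. At scale $u/\log(2J)$ it gives entropy $\lesssim j^2+J^2\le2J^2$.

So the maps $e$ have a $Cu$-cover in the norm $\sup\|D\,\cdot\,\|$ of log-size $\lesssim J^2$. Choose it inside the class, so that its members have norm at most $\epsilon$. Composing the two covers and using (2) proves the lemma. □

**Step 1: Diameter.** Split the Rademacher sum by label. Adding independent signed terms cannot decrease an expected supremum, and $\mathcal F_d=-\mathcal F_d$. So, at the cost of a factor 2, we may assume that all labels are $+1$. Define

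$$F(g)=\tilde f(\theta+\Sigma^{1/2}g,1)-f(\theta).$$

Since $|\tilde f(\theta,1)|\le2\sqrt q$, passing to the centered class $\{F-F(0)\}$ costs at most $2\sqrt{q/m}$.

We have $|F(g)-F(0)|\le\|W_1\Sigma^{1/2}g\|$. The centered class thus has empirical root mean square at most

$$D_S=\Big\|\frac1m\sum_ig_ig_i^\top\Big\|_{op}^{1/2}.$$

The standard bound for Gaussian matrices gives $\mathbb ED_S^2\le C(1+q/m)$. Hence $\mathfrak R_d\le C(1+\sqrt{q/m})$, which proves the theorem for $m<q$.

From now on let $m\ge q$. Fix $u\in[1/m,1]$ and $t\ge1$ with $t^2\le2q+2\log(14m)$. Put

$$J=\lceil6t\epsilon/u^2\rceil,\qquad k=\min\{q,\lceil4t^2/u^2\rceil\}.$$

**Step 2: Restricting the attack.** Fix $f$, and choose an orthogonal matrix $O$ such that $W=W_1O$ is ordered. Let

$$F_E(g)=\min_{\delta\in E}f(\theta+\Sigma^{1/2}g+O\delta)-f(\theta)\ \ge\ F(g).$$

We claim that there is a constant $a\in\mathbb R\cup\{+\infty\}$ with

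$$\mathbb P\big(|F-\min\{a,F_E\}|>u\big)\le2e^{-t^2}.\tag{3}$$

Let $\mathcal A=\{F_E>F\}$. Take $g\in\mathcal A$, and let $O\delta$ be an optimal attack there. Then $\delta\notin E$, so $r=\|\delta_{>j}\|>Ju/\sqrt j$ for some $j\le J$. In particular $\epsilon^2\ge r^2>Ju^2\ge6t\epsilon$.

Put $\lambda=6t\epsilon/r^2<1$ and $\delta'=\delta-\lambda\delta_{>j}$. Then

$$\|\delta'\|^2\le\epsilon^2-\lambda r^2\le(\epsilon-3t)^2,\qquad\|W(\delta-\delta')\|\le\frac{6t\epsilon}{r\sqrt j}\le u .$$

The point reached by $\delta'$ can therefore also be reached from any $g'$ with $\|g'-g\|\le3t$. Hence

$$F(g')\le F(g)+u\qquad(g\in\mathcal A,\ \|g'-g\|\le3t).\tag{4}$$

Let $a$ be the least number with $\mathbb P(\mathcal A\cap\{F\le a\})\ge e^{-t^2}$, or $+\infty$ if there is none. Then $\mathbb P(\mathcal A\cap\{F<a\})\le e^{-t^2}$. By (4) and Proposition 3, also $\mathbb P(F>a+u)\le e^{-t^2}$.

Exclude these two events. On $\mathcal A$ we then have $a\le F\le a+u$ and $F_E>a$. Off $\mathcal A$ we have $F=F_E\le a+u$. Both cases give (3).

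**Step 3: Freezing the noise.** Let the rows of $U$ be the top $k$ right singular vectors of $W_1\Sigma^{1/2}$, and write $g=U^\top Ug+g^\perp$. Given $Ug$, the function $F_E$ is $k^{-1/2}$-Lipschitz in $g^\perp$.

If $k<q$, resampling $g^\perp$ changes $F_E$ by more than $u$ with probability at most $2e^{-ku^2/4}\le2e^{-t^2}$. If $k=q$, nothing changes. The resampled vector has norm at most $2\sqrt q$ with probability at least $3/4$. By Fubini's theorem, some fixed value $g^*$ with $\|g^*\|\le2\sqrt q$ has failure probability at most $3e^{-t^2}$.

Take $A=W_1\Sigma^{1/2}U^\top$ and $b=W_1(\theta+\Sigma^{1/2}g^*)$. This defines $G\in\mathcal G$ and a constant $c$ with $|c|\le2\sqrt q$. Together with (3), outside an event of probability $5e^{-t^2}$,

$$\Big|F(g)-\min\Big\{a,\ c+\min_{\delta\in E}G(Ug,\delta)\Big\}\Big|\le2u.\tag{5}$$

**Step 4: Covers in probability.** Outside a further event of probability $2e^{-t^2}$, we have $\|Ug\|\le\sqrt k+2t$ and $\|g\|\le\sqrt q+2t$. Both $F$ and $c+\min_E G$ are then $\mathcal O(\sqrt q+t)$, so $a$ may be clipped to that range.

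In (5), replace $G$ by a member of a cover from Lemma 3, chosen inside $\mathcal G$, with $R=\sqrt k+2t+\epsilon$. Then round $a$, $c$ and the entries of $U$ to $\mathcal O(\log 2m)$ bits. This adds error $\mathcal O(u)$, because members of $\mathcal G$ are 1-Lipschitz in $z$.

We obtain a deterministic finite set $\mathcal C_t$ such that each $F$ has an approximation $F_t\in\mathcal C_t$ with

$$\mathbb P(|F-F_t|>Cu)\le7e^{-t^2}.\tag{6}$$

Its size satisfies $\log|\mathcal C_t|\lesssim s(k+t^2+\epsilon^2)/u^2+J^2+kq$. Use $s\le q$ for the term $s(k+t^2)$, the definition of $s$ for the term $s\epsilon^2$, and $\epsilon^2\le q$. This gives

$$\log|\mathcal C_t|\lesssim t^2H_0(u),\qquad H_0(u)=\frac q{u^4}+\mathbf 1_{d\ge3}\,\frac{\epsilon^{8/3}}{u^{10/3}}.\tag{7}$$

**Step 5: Covers on the sample.** Let $t_j^2=2^{j+1}\log(14m)$ for $j\ge0$, and let $L$ be the first index with $t_L^2\ge q$.

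At level $L$ we use a different cover. By Lemma 1, the functions $F$ have a uniform $u$-cover on $\{\|g\|\le\sqrt q+2t_L\}$ of log-size $\lesssim q^2/u^2$. This cover also satisfies (6) and (7). All sample points lie in that ball with probability at least $1-1/m$.

Choose $H$ with $1\le H\lesssim H_0(u)$ and $\log|\mathcal C_{t_j}|\le t_j^2H$ for all $j\le L$. For $j<L$, at most $e^{3t_j^2H}$ pairs $(F_{t_j},F_{t_{j+1}})$ occur. By (6), the two members of a pair differ by more than $2Cu$ with probability at most $14e^{-t_j^2}$. They do so at $n$ or more sample points with probability at most

$$(14me^{-t_j^2})^n\le e^{-nt_j^2/2}.$$

For $n=\lceil8H\rceil$, the union bound over pairs is at most $e^{-t_j^2H}\le m^{-2}$. Take a further union over $j$ and over dyadic $u$. With probability $1-\mathcal O(1/m)$, every $F$ is within $\mathcal O((L+1)u)$ of $F_{t_0}$ at all but $nL$ sample points.

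To describe $F-F(0)$ on the sample, list $F_{t_0}$, the exceptional indices, the rounded values of $F$ there, and the rounded value $F(0)$. On the event above, the centered class therefore has entropy $\lesssim H_0(u)$ on the sample at every scale $u\in[m^{-1/2},1]$.

**Step 6: Integration.** Put

$$\alpha=(q/m)^{1/4}+\mathbf 1_{d\ge3}(\epsilon^{8/3}/m)^{3/10}.$$

If $\alpha>1$, Step 1 gives $\mathfrak R_d\lesssim\alpha$. Otherwise, on the event of Step 5, Proposition 1 bounds the centered complexity by

$$\lesssim\alpha+\frac1{\sqrt m}\Big(\frac{\sqrt q}\alpha+\mathbf 1_{d\ge3}\frac{\epsilon^{4/3}}{\alpha^{2/3}}+D_S\sqrt{H_0(1)}\Big)\lesssim(1+D_S)\,\alpha .$$

By Cauchy–Schwarz, the complementary event contributes $\mathcal O(m^{-1/2})$ to the expectation.

Finally, using only the uniform cover of log-size $\lesssim q^2/u^2$, with $\alpha=m^{-1/2}$, gives $\mathfrak R_d\lesssim q/\sqrt m$. □

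## A.2 PROOF OF THEOREM 2

The following lemma lets a minimization read one entry of a stored table. For an affine function $\ell$, let $\|\ell\|_1$ be the sum of the absolute values of its coefficients, including the constant term.

**Lemma 4.** *Let $n=2^l\ge2$ and $K=\exp(C\sqrt l\log(2l))$. There are integers $s'\le s\le Kn$, a number $0<\vartheta\le K/s$, and a function*

$$v_0(b,\pi)=\sum_ic_i\,\rho(\ell_i(b,\pi)),\qquad\ell_i\text{ affine},\qquad\sum_i|c_i|\,\|\ell_i\|_1\le K,$$

*with the following property. Every table $\tau:\{\pm1\}^l\to\{0,1\}$ has a word $w\in\{\pm1\}^{s'}$ such that, for all $b\in\{\pm1\}^l$,*

$$\min_{\pi\in\{\pm1\}^s}\Big[v_0(b,\pi)+\vartheta\sum_{j\le s'}|\pi_j-w_j|\Big]=-\tau(b).$$

Proof: Let $r=\lceil\sqrt l\rceil$, and let $\mathbb K$ be a field of characteristic two and size $Q\in[2r2^r,4r2^r)$. Take an additive subgroup $\mathbb H$ of size $2^r$, and vectors $e_1,\dots,e_l\in\mathbb H^r$ that are independent over $\mathbb F_2$. Regard the $b_j$ as bits and identify $b$ with $\sum_jb_je_j$.

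Interpolation on $\mathbb H^r$ gives a polynomial $P$ with $P(b)=\tau(b)$ and total degree at most $r(2^r-1)<Q-1$. A univariate polynomial of degree below $Q-1$ sums to zero over $\mathbb K$. Writing the nonzero elements as $t_1=1,t_2,\dots,t_{Q-1}$, we get

$$P(b)=\sum_{i=1}^{Q-1}P(b+t_ip)\qquad\text{for every }p\in\mathbb K^r.$$

Give $\pi$ one coordinate for each of the following statements, where $p\in\mathbb K^r$ and $a\in\mathbb K$.

- $A_j(p,a)$, for $0\le j\le l$, says that $P(p+b_1e_1+\dots+b_je_j)=a$.
- $S_j(p,a)$, for $1\le j<Q$, says that $\sum_{i\le j}P(b+t_ip)=a$. We identify $S_1$ with $A_l$.
- $Z$ says that $P(b)=0$.

The first $s'$ coordinates belong to the statements $A_0(p,a)$. The word $w$ records their truth values, with $+1$ for true. The following rules are valid, for $c\in\{0,1\}$:

$$A_{j-1}(p+ce_j,a)\wedge[b_j=c]\Rightarrow A_j(p,a),$$
$$S_{j-1}(p,a)\wedge S_1(t_jp,a')\Rightarrow S_j(p,a+a'),\qquad S_{Q-1}(p,0)\Rightarrow Z .$$

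Put $\Delta(X)=(1-\pi_X)/2$ for each statement $X$. Let $\Delta([b_j=c])$ be the indicator of $b_j\ne c$, which is affine in $b_j$. The penalty of a rule is

$$\rho\Big(\Delta(\text{conclusion})-\sum\Delta(\text{premises})\Big).$$

Let $\vartheta=Q^{1-r}$ and $v_0=-\rho(\Delta(Z))+\vartheta\sum(\text{penalties})$. There are $\mathcal O(Q^{r+3})$ rules and statements, and $Q^r\le2^{r^2}(4r)^r$. This gives the size bounds.

The objective is always at least $-1$, and the truthful $\pi$ gives $-\tau(b)$. It remains to show that the objective is nonnegative when $\tau(b)=0$.

In that case each $p$ gives a derivation of $Z$ from true statements $A_0$ and $[b_j=c]$. It derives the true statement $S_1(t_ip,\cdot)$ for each $i$, and then adds the values. Summing along the derivation bounds $\Delta(Z)$ by the penalties of its rules plus the terms $|\pi_j-w_j|$ at its leaves.

Each map $p\mapsto t_ip$ is a bijection. So the $Q^r$ derivations together use any given rule, or any given leaf $A_0$, at most $Q$ times. Averaging over $p$ proves the claim. □

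The *cost* of a depth-$d$ network is the product of its Frobenius norms. It bounds the Lipschitz constant. We use four facts.

- By rescaling neurons, $\sum_ic_i\rho(w_i^\top x)$ has depth-two cost at most $\sum_i|c_i|\|w_i\|$.
- Likewise, $\sum_ic_i\rho(w_i^\top\rho(Wx))$ has depth-three cost at most $\|W\|_F\sum_i|c_i|\|w_i\|$.
- Adding a layer through $f=\rho(f)-\rho(-f)$ doubles the cost.
- The sum of two networks costs at most $2^{d/2}$ times the larger cost.

By the third fact it suffices to treat $d\in\{2,3\}$. Linear functions of unit norm give

$$\mathfrak R_d\ge\frac{2^{1-d}}m\,\mathbb E\Big\|\sum_i\sigma_iy_ix_i\Big\|\ge\frac1C\sqrt{\frac qm}.\tag{8}$$

**Step 1: Parameters.** The remaining claims say that $\mathfrak R_d\gtrsim\epsilon\sqrt{n^*/m}$, where

$$n^*=\begin{cases}\min\{m/\epsilon^2,\ (m/\epsilon)^{2/5},\ (m/\varsigma^2)^{1/4},\ \epsilon^2\},&d=3,\\ \min\{\sqrt m/\epsilon,\ \epsilon^2\},&d=2,\ \varsigma=0.\end{cases}$$

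Fix $\eta>0$. By (8) we may assume that $m$ is large and $n^*\ge2m^\eta$. In particular $\epsilon^2\ge m^\eta$.

Let $n=2^l$ be the largest power of two not exceeding $n^*m^{-\eta}$, and apply Lemma 4. Choose $k$ with $100m\le2^k<200m$, and put

$$T=2^k/n,\qquad\kappa=T^{-1/2},\qquad\beta=\begin{cases}\sqrt{s/T},&d=3,\\ 1/\sqrt s,&d=2.\end{cases}$$

We have $s\le n^*m^{-\eta/2}$ and $T\ge m/n^*$. For $d=3$ we also have $(n^*)^3=(n^*)^{5/2}(n^*)^{1/2}\le m$. Substitution gives

$$\kappa\le\beta,\qquad\beta^2s\le1,\qquad\epsilon\kappa\le1,\qquad s\le\epsilon^2m^{-\eta/2},\tag{9}$$

$$\epsilon\kappa\beta s\le1,\qquad\varsigma\beta s\le m^{-\eta/2}.\tag{10}$$

**Step 2: Coordinates.** The network uses only orthonormal coordinates $(\alpha,\xi,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^s$, all orthogonal to $\theta$. We take $(\alpha,\xi)$ among the directions of variance 1 and $z$ among those of variance $\varsigma^2$. There is room by (9).

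Call a sample point $\bar x=(\bar\alpha,\bar\xi,\bar z)$ *good* if no other point shares its pattern $\bar\omega=\operatorname{sign}\bar\xi$, and

$$|\bar\alpha|\le k,\qquad k^{-2}\le|\bar\xi_j|\le k\ \text{ for all }j,\qquad\|\bar z\|_\infty\le\varsigma k .$$

Each point is good with probability at least $0.98$. Let $I$ be the set of good points with the majority label, so $\mathbb E|I|\ge m/3$. Replacing $f$ by $-f$ if necessary, we take this label to be $+1$.

For any point $(\alpha,\xi,z)$ with $\alpha\ge0$, write

$$\omega=\operatorname{sign}\xi,\quad\pi=\operatorname{sign}z,\quad e=\xi-\alpha\omega,\quad e'=z-\alpha\beta\pi,$$

with $\operatorname{sign}0=1$. The point is *on a ray* if $e=0$ and $e'=0$. Since

$$|e_j|=|\xi_j-\alpha|+|\xi_j+\alpha|-|\xi_j|-\alpha,$$

each $|e_j|$ has depth-two cost $\mathcal O(1)$. The same holds for each $|e'_j|$.

**Step 3: Geometry of the attack.** Fix a good point $\bar x$. Put $\nu^2=1+k+\beta^2s$ and $\iota=m^{-\eta/3}$. Let $\bar\epsilon=(\epsilon^2-\|\bar x\|^2)^{1/2}$, where the norm is taken in the chosen coordinates. By (9), $\bar\epsilon\ge0.9\epsilon$. Define

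$$\alpha_0=\frac{\bar\epsilon}\nu+\frac{\bar\alpha+\|\bar\xi\|_1}{\nu^2},\qquad X=3\|e\|_1+\Big(2\beta+\frac{\varsigma k}\epsilon\Big)\|e'\|_1 .$$

Then $\alpha_0\ge\epsilon/(2\sqrt k)$. We claim the following.

**(a)** For every $\pi$, the attack can reach $\alpha(1,\bar\omega,\beta\pi)$ for some $\alpha\ge\alpha_0-\iota$.

**(b)** Every reachable point with $\alpha\ge0$ satisfies $\alpha\le2\epsilon$ and

$$\alpha\le\alpha_0+\iota+X-k^{-3}\mathbf 1[\omega\ne\bar\omega].$$

Let $c=(1,\omega,\beta\pi)$ and $p=c^\top\bar x$. Then $\|c\|=\nu$. By (10), $|p-\bar\alpha-\omega^\top\bar\xi|\le km^{-\eta/2}$, so $|p|\le3k^2$. The larger root of $\|\alpha c-\bar x\|^2=\epsilon^2$ is

$$p/\nu^2+\nu^{-1}(\bar\epsilon^2+p^2/\nu^2)^{1/2}.$$

Taking $\omega=\bar\omega$ proves (a).

For (b), clearly $\alpha\le\epsilon+k\le2\epsilon$. Expand $\|\alpha c-\bar x+(0,e,e')\|^2\le\epsilon^2$ and bound the cross term by Hölder's inequality. This gives $\|\alpha c-\bar x\|^2\le\epsilon^2+2\epsilon X$. Since $\nu\bar\epsilon\ge\epsilon$,

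$$\alpha\le\frac p{\nu^2}+\frac1\nu\Big(\bar\epsilon^2+2\epsilon X+\frac{p^2}{\nu^2}\Big)^{1/2}\le\frac p{\nu^2}+\frac{\bar\epsilon}\nu+X+\frac{9k^4}\epsilon .$$

If $\omega\ne\bar\omega$, then $\omega^\top\bar\xi\le\|\bar\xi\|_1-2k^{-2}$. This proves (b).

**Step 4: The verifier.** Given the signs $\sigma$, define $\tau:\{\pm1\}^k\to\{0,1\}$ to be 1 exactly on the patterns of the points $i\in I$ with $\sigma_i=-1$. Write $\omega=(a,b)$ with $b\in\{\pm1\}^l$, so that $a$ takes $T$ values. Let $w(a)$ be the word of the table $\tau(a,\cdot)$, and put

$$v(\omega,\pi)=v_0(b,\pi)+\vartheta\sum_{j\le s'}|\pi_j-w_j(a)|.$$

By Lemma 4, $\min_\pi v(\omega,\pi)=-\tau(\omega)$. We build a depth-$d$ network $V$ of cost $m^{o(1)}$, uniformly in $\tau$, such that

$$V\ge\kappa\alpha\,v(\omega,\pi)\ \text{ whenever }\alpha\ge0,\quad\text{with equality on rays.}\tag{11}$$

*The term $v_0$.* In each $\ell_i$, replace $(1,b,\pi)$ by $\kappa(\alpha,\xi_b,z/\beta)$, where $\xi_b$ is the last $l$ coordinates of $\xi$. Since $\kappa\le\beta\le1$, the result has depth-two cost at most $K$. It differs from $\kappa\alpha v_0$ by at most $K\|e\|_1+\sum_j\mu_j|e_j'|$, for fixed weights with $\sum_j\mu_j\le K$. Add this error bound to the network.

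*Multiplying by a character.* For $U\subseteq[k-l]$, let $\chi_U(a)=\prod_{i\in U}a_i$. For a linear function $\phi$, define

$$t_{U,j}=\sum_{i\in U}(\alpha-\xi_i)-(2j-1)\alpha,$$

$$\Pi_U[\phi]=\phi+2\sum_{j=1}^k\big[\rho(t_{U,j}+(-1)^j\phi)-\rho(t_{U,j})\big].$$

Suppose $\xi=\alpha\omega$, and let $N$ count the negative entries of $a$ in $U$. Then $t_{U,j}\ge\alpha$ for $j\le N$, and $t_{U,j}\le-\alpha$ for $j>N$. Convexity of $\rho$ and the identity $1+2\sum_{j=1}^N(-1)^j=(-1)^N$ give

$$\Pi_U[\phi]\ge\chi_U(a)\,\phi,\quad\text{with equality if }|\phi|\le\alpha.\tag{12}$$

If $\phi$ has norm at most one, $\Pi_U[\phi]$ uses $\mathcal O(k)$ neurons, with weight norms $\mathcal O(k)$ and coefficients at most 2 in absolute value.

Expand $w(a)=\sum_U\hat w(U)\chi_U(a)$. Parseval's identity gives $\sum_U\hat w_j(U)^2=1$ for each $j$. Hence $\sum_U\|\hat w(U)\|\le\sqrt{Ts}$.

*The stored word, $d=3$.* Use

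$$Y=\vartheta\sum_{j\le s'}\Big|\frac{z_j}{\sqrt s}-\kappa\sum_U\hat w_j(U)\,\Pi_U[\alpha]\Big|.$$

Its first layer consists of the neurons $\rho(\pm z_j/\sqrt s)$ and the neurons of all $T$ functions $\Pi_U[\alpha]$, the latter scaled by $\kappa$. This layer has Frobenius norm $k^{\mathcal O(1)}$. By Parseval, each expression inside an absolute value has a coefficient vector of norm $\mathcal O(\sqrt k)$. So the cost is at most $\vartheta sk^{\mathcal O(1)}$.

*The stored word, $d=2$.* Note that $\sum_{j\le s'}|\pi_j-w_j|=s'-w^\top\pi$, with $w$ padded by zeros. Omitting terms with $\hat w(U)=0$, use

$$Y=\kappa\vartheta s'\alpha+\frac{\kappa\vartheta}\beta\sum_U\|\hat w(U)\|\ \Pi_U\Big[-\frac{\hat w(U)^\top z}{\|\hat w(U)\|}\Big].$$

The cost is again at most $\vartheta sk^{\mathcal O(1)}$. On a ray $\|z\|=\alpha$, so (12) is an equality there.

In both cases, $Y=\kappa\alpha\vartheta\sum_j|\pi_j-w_j(a)|$ on rays. At a general point, first replace $\xi$ by $\alpha\omega$, then apply (12), and then replace $z$ by $\alpha\beta\pi$. This shows that $Y$ falls below its value on the ray by at most $\operatorname{cost}(Y)\|e\|_1+\vartheta\|e'\|_1$. Add $Y$ and this error bound to the network. We obtain (11), at total cost $Kk^{\mathcal O(1)}=m^{o(1)}$.

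**Step 5: Correlation with the signs.** Let $\lambda=2k^3\epsilon\kappa$, and define

$$f_0=-\lambda\alpha+\lambda X+V,\qquad f=f_0+\operatorname{cost}(f_0)\,\rho(-\alpha).$$

The cost of $\lambda X$ is at most $k^{\mathcal O(1)}(\epsilon\kappa+\epsilon\kappa\beta s+\varsigma\kappa s)$, which is $k^{\mathcal O(1)}$ by (9) and (10). So $f\in M\mathcal F_d$ for some $M=m^{o(1)}$ independent of $\sigma$. When $\alpha<0$, the Lipschitz bound gives $f\ge f_0(0,\xi,z)\ge0$.

For $i\in I$, put $r_i=-\lambda(\alpha_0+\iota)$, with $\alpha_0$ computed at $x_i$. This number is negative and does not depend on $\sigma$.

Suppose $\sigma_i=+1$. By (b) and (11), every reachable point with $\alpha\ge0$ has

$$f\ge r_i+2\epsilon\kappa\,\mathbf 1[\omega\ne\bar\omega]+\kappa\alpha\,v(\omega,\pi)\ge r_i .$$

Here we used $v\ge0$ when $\omega=\bar\omega$, and $v\ge-1$ otherwise. Thus $\tilde f(x_i,y_i)\ge r_i$.

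Suppose $\sigma_i=-1$. Choose $\pi$ with $v(\bar\omega,\pi)=-1$. By (a) and (11),

$$\tilde f(x_i,y_i)\le-(\lambda+\kappa)(\alpha_0-\iota)\le r_i-\epsilon\kappa/k .$$

The network does not depend on the signs outside $I$, so those terms have mean zero. Therefore

$$\mathfrak R_d\ge\frac1{mM}\,\mathbb E\sum_{i\in I}\sigma_i\big(\tilde f(x_i,y_i)-r_i\big)\ge\frac{\epsilon\kappa}{6kM}\ge m^{-\eta}\,\epsilon\sqrt{\frac{n^*}m}$$

for large $m$. □

## A.3 PROOF OF THEOREM 3

**Upper Bound.** Step 1 of Appendix A.1 and the uniform cover in Steps 5 and 6 use only that the attack set lies in the $\ell_2$ ball. They give the stated bound.

**Lower Bound.** For linear functions with weights in $\{\pm q^{-1/2}\}^q$, the attack subtracts the constant $\epsilon$. These functions give the term $\sqrt{q/m}$.

For the other term, follow Appendix A.2 with $d=2$, $\beta=s^{-1/2}$, $\varsigma=1$ and $n^*=\min\{m/\epsilon^2,\epsilon^2\}$. Since $(n^*)^2\le m$, the relations (9) still hold. The relations (10) were used only in Step 3 and to bound the cost of $\lambda X$. We now redo these parts.

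Let $\alpha$, the $\xi_j$ and the $z_j$ be normalized sums over disjoint blocks of input coordinates, of sizes $\lfloor q/3\rfloor$, $\lfloor q/(3k)\rfloor$ and $\lfloor q/(3s)\rfloor$ respectively. They are independent standard Gaussians, and the attack moves them independently. The range of motion is at least $\epsilon/2$ for $\alpha$, and at least $\epsilon/(2\sqrt s)$ for each $z_j$. For each $\xi_j$ it is a common number $\epsilon_1=(1+o(1))\epsilon/\sqrt{3k}$.

At a good point, put

$$\alpha_0=\epsilon_1+\min_j|\bar\xi_j|,\qquad X=\|e\|_1 .$$

Then $\alpha_0\ge\epsilon/(2\sqrt k)$. By (9), every point $\alpha_0(1,\bar\omega,\beta\pi)$ is reachable, so (a) holds.

At any reachable point with $\alpha\ge0$, we have $\alpha\le2\epsilon$ and, for every $j$,

$$\alpha\le|\xi_j|+|e_j|\le\epsilon_1+\omega_j\bar\xi_j+X .$$

Minimizing over $j$ gives (b). The cost of $\lambda X$ is $k^{\mathcal O(1)}$ by (9). Steps 4 and 5 now apply unchanged and give

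$$\mathfrak R_d\gtrsim\epsilon\sqrt{n^*/m}=\min\{1,\epsilon^2/\sqrt m\}.\qquad\square$$

# B OPEN PROBLEM

**How fast is the decay for isotropic noise after the plateau?** Corollary 1 is attained by a covariance of half rank. For $\Sigma=I$, $d\ge3$ and $\epsilon$ proportional to $\sqrt q$, our bounds match when $m\le q^{4/3}$ and when $m\ge q^4$. In between they leave a gap, with decay exponents $3/10$ and $3/8$ just after the plateau. The isotropic rate at depth two is also open for $m>q$.

**What is the full rate for other attacks?** For $\epsilon\ll\sqrt q$ we determine the length of the plateau, but not the whole curve beyond it. For $\ell_p$ attacks with $2<p<\infty$, we do not know how the exponent of the plateau passes from $4/3$ to $2$.
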